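# Counting Quantized Deep Neural Networks up to Functional Equivalence

Claude

*Autonomous unpublished manuscript*

## Abstract

Dividing the number of weight assignments of a neural network by the factorials of its hidden widths accounts for the reordering of neurons. We ask whether this quotient is the true number of functions when the weights come from a fixed alphabet, such as $\{-1,1\}$ or $\{-1,0,1\}$. For deep ReLU networks with no very narrow layer, the answer has a sharp threshold at
$$d_l=\tfrac12\,d_{l-1}d_{l+1}\log_2(d_{l-1}d_{l+1}),$$
where $d_l$ is the width of layer $l$. If every hidden layer is below the threshold, the quotient (taken over assignments with nonzero output weights) is exact up to a factor $1+o(1)$, and almost every such network is determined by its function up to permutation. Above the threshold, sign flips become equivalences, although ReLU is not odd. To first order, each neuron in excess of the threshold divides the count by a further factor of two.

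## 1 Introduction

A neural network has more parameter vectors than functions, and complexity bounds can be improved by removing the duplicates. Shen (2023) did this for the equivalence shared by all activations, the permutation of hidden neurons. His covering number bound is the size of a grid in parameter space divided by $d_1!\cdots d_L!$, where $d_1,\dots,d_L$ are the hidden widths.

The grid is itself a model class: it consists of the networks with quantized weights. On this class the factorial discount becomes a precise prediction. *Is the number of functions equal to the number of grid points divided by $d_1!\cdots d_L!$?* The analogous prediction for graphs is correct, since almost all graphs are asymmetric (Erdős and Rényi, 1963a). For networks one must also show that non-isomorphic networks compute different functions.

Identifiability results for generic real weights cannot decide this, because a grid has measure zero and is full of coincidences. In a ternary network, for example, the paths leaving a neuron can cancel exactly and hide it on part of the input space. We show that only one kind of coincidence affects the count, and we determine when it occurs.

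### 1.1 Related work

For tanh networks, the function determines the parameters up to permutations and sign changes under explicit conditions (Sussmann, 1992; Vlačić and Bölcskei, 2021). For shallow ReLU networks, Petzka et al. (2020) describe the equivalences, including the simultaneous reversal of several neurons that we use below. For deep ReLU networks, Phuong and Lampert (2020) and Rolnick and Kording (2020) recover parameters from the way the zero sets of neurons bend at one another. These works and their successors give sufficient conditions for identifiability, or open sets of identifiable parameters; see Deng et al. (2026) for a recent account. Experiments of Grigsby et al. (2023) suggest that hidden symmetries become rare as the width and input dimension grow.

On the counting side, Szymanski et al. (2018) bound the number of functions of a quantized network from above by counting permutation orbits. Ou and Bölcskei (2024) determine the metric entropy of bounded and quantized ReLU networks up to constant factors. Deng et al. (2026) find the exact exponent of the covering number of a fixed real-weight architecture as the radius tends to zero.

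Our proof uses the bending idea above. It also uses the local near-linearity of wide random networks, which is familiar from work on training and on adversarial examples (Allen-Zhu et al., 2019; Bartlett et al., 2021). The threshold has the same form as that of the coin-weighing problem (Erdős and Rényi, 1963b; Lindström, 1964).

### 1.2 Our contributions

1. We prove that, outside a vanishing fraction of quantized deep ReLU networks, every functional equivalence is composed of permutations and *balanced sign flips*.
2. We locate the sharp threshold in the widths at which balanced sign flips appear. Below it, we count the functions up to a factor $1+o(1)$. To our knowledge, no count of this precision was known for deep ReLU networks.
3. Above the threshold, we determine to first order the additional discount and the size of a typical equivalence class.

**Table 1.** Results on the size of ReLU network classes.

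| Paper | Weights | Factorial discount | Matching lower bound |
|---|---|---|---|
| Szymanski et al. (2018) | quantized | yes | none |
| Shen (2023) | real | yes | none |
| Ou and Bölcskei (2024) | real, quantized | no | up to a constant in the exponent |
| Deng et al. (2026) | real | yes | up to an architecture-dependent factor |
| This paper | quantized | yes | up to $1+o(1)$, below a sharp threshold |

Section 2 describes the equivalences and Section 3 gives the count. Section 4 treats vector outputs, Section 5 discusses generalization and optimization, and Section 6 concludes. The proofs are in the Appendix.

## 2 Functionally equivalent quantized networks

Fix a finite alphabet $\mathcal A=-\mathcal A\subset\mathbb Z$ with $q\ge2$ letters, and let $B=\max\mathcal A$. With $\sigma(t)=\max\{t,0\}$, a network with widths $d_0,\dots,d_L$ and $d_{L+1}=1$ computes
$$h^{(0)}=x,\qquad z^{(l)}=W^{(l)}h^{(l-1)}+b^{(l)},\qquad h^{(l)}=\sigma(z^{(l)}),\qquad f(x;\theta)=z^{(L+1)}.$$
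The vector $\theta$ collects the $\mathcal S$ weights and biases. On the domain $\mathcal X=[-1,1]^{d_0}$ we study the finite class
$$\mathcal F=\{f(\cdot;\theta):\theta\in\mathcal A^{\mathcal S}\}.$$
Two parameters are *functionally equivalent* if they give the same element of $\mathcal F$.

A neuron with output weight zero is absent from the function. We therefore let $\Theta\subseteq\mathcal A^{\mathcal S}$ consist of the parameters whose $d_L$ output weights are all nonzero. Thus $|\Theta|=q^{\mathcal S}$ if $0\notin\mathcal A$, and $|\Theta|=q^{\mathcal S}(1-1/q)^{d_L}$ otherwise. The predicted number of functions is
$$N=|\Theta|/G,\qquad G=d_1!\cdots d_L!.$$

**Example 1 (Permutation).** Reordering the neurons of a hidden layer, together with their biases and their incoming and outgoing weights, preserves the function.

**Definition 1 (Balanced set).** A set $I$ of neurons in hidden layer $l$ is *balanced* if
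$$\sum_{i\in I}W^{(l+1)}_{\cdot i}\,W^{(l)}_{i\cdot}=0 .$$
Each summand is the product of an outgoing column and an incoming row. The empty set is balanced.

**Example 2 (Balanced sign flip).** Let $I$ be balanced. Add $\sum_{i\in I}W^{(l+1)}_{\cdot i}b^{(l)}_i$ to $b^{(l+1)}$, and then negate the incoming weights and biases of the neurons in $I$. Since $\sigma(-t)=\sigma(t)-t$, the vector $z^{(l+1)}$ is unchanged. For instance,
$$\sigma(x_1)+\sigma(x_2)+\sigma(-x_1-x_2)=\sigma(-x_1)+\sigma(-x_2)+\sigma(x_1+x_2).$$
In general the new bias need not lie in $\mathcal A$.

Let $d_{\min}$ and $d_{\max}$ be the least and greatest of $d_0,\dots,d_L$, and put $\lambda=L\log d_{\max}$. The following condition is in force throughout.

**Assumption 1.** $d_{\min}\ge\lambda^{60}$.

All statements are asymptotic as $d_{\max}\to\infty$, uniformly over such architectures. Constants $c,C>0$ depend only on $\mathcal A$ and on a fixed $\delta\in(0,1)$. The exponent 60 is not optimized. Some condition is necessary, since $N\to0$ when $L=1$ and $d_0$ is fixed.

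**Theorem 1 (Equivalences of typical networks).** *There is a permutation-invariant set $\mathcal R\subseteq\Theta$ with $|\mathcal R|\ge(1-e^{-c\lambda^2})|\Theta|$ and the following property. If $\theta,\theta'\in\mathcal R$ are functionally equivalent, then $\theta'$ is obtained from $\theta$ by flipping one balanced set in each hidden layer and then permuting neurons.*

The proof restricts the network to small balls whose dimension is a power of $\lambda$. On such a ball, the zero sets of all neurons, in all layers, are nearly flat and nearly orthogonal, and they pass close to the center. Any few of them therefore meet transversally. This geometric fact replaces the genericity of the weights.

## 3 The number of network functions

### 3.1 Shallow networks

The threshold can be guessed for one hidden layer. There are $2^{d_1}$ sets of neurons. For a typical set, the sum in Definition 1 has $d_0$ integer entries of size about $\sqrt{d_1}$. Balanced sets should thus appear when $2^{d_1}$ passes $d_1^{d_0/2}$.

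**Theorem 2 (Shallow networks).** *Let $L=1$. If $d_1\le\frac{1-\delta}2d_0\log_2d_0$, then $|\mathcal F|=(1+o(1))|\Theta|/d_1!$. If $d_1\ge\frac{1+\delta}2d_0\log_2d_0$, then $|\mathcal F|\le2^{-cd_1}|\Theta|/d_1!$.*

### 3.2 Deep networks

For $1\le l\le L$, define the critical width $d_l^{\,\mathrm c}$ and the total excess $E$ by
$$D_l=d_{l-1}d_{l+1},\qquad d_l^{\,\mathrm c}=\tfrac12D_l\log_2D_l,\qquad E=\sum_{l=1}^L(d_l-d_l^{\,\mathrm c})_+ .$$
Call layer $l$ *wide* if $d_l>(1-\delta)d_l^{\,\mathrm c}$. Let $U$ be the total number of neurons in wide layers.

**Theorem 3 (Deep networks).**

1. *If no layer is wide, then*
$$|\mathcal F|=(1+o(1))\,\frac{|\Theta|}{d_1!\cdots d_L!}.$$
*Moreover, for all but $o(|\Theta|)$ parameters $\theta\in\Theta$, every $\theta'\in\mathcal A^{\mathcal S}$ equivalent to $\theta$ is a permutation of $\theta$.*
2. *If $d_l\ge(1+\delta)d_l^{\,\mathrm c}$ for some $l$, then $|\mathcal F|\le2^{-cd_l}N$.*
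3. *In all cases, $\log_2|\mathcal F|=\log_2N-E+o(1+U)$.*

For example, take weights and biases $\pm1$, widths $d_0=\dots=d_L=n$, and any depth $L\le n^{1/60}/\log n$. The number of functions is
$$(1+o(1))\,\frac{2^{(Ln+1)(n+1)}}{(n!)^L}.$$

**Corollary 1 (Covering number).** *For $0<\epsilon\le e^{-\lambda^{48}}$, the estimates for $|\mathcal F|$ in Theorem 3 also hold for the covering number $\mathcal N(\mathcal F,\epsilon,\|\cdot\|_\infty)$.*

### 3.3 Comparing to existing results

At equal widths $n$, the factorials account for about $Ln\log_2 n$ bits out of order $Ln^2$. Entropy bounds that are tight up to a constant factor cannot detect them. Theorem 3 determines the entropy to within $o(1)$ bits.

The lower bound of Deng et al. (2026) contains the factor $1/G$ for one hidden layer, and for deeper networks under an identifiability hypothesis. Its constant depends on the architecture. Our result concerns the quantized class, needs no such hypothesis, and lets the widths and depth grow.

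The same authors show that scalings and permutations are the only quasianalytic function-preserving maps of the whole parameter space. This is consistent with Theorem 3. Nontrivial balanced flips are defined only on a set of measure zero, but above the threshold that set contains almost the whole grid.

## 4 Extension to networks with many outputs

With many outputs, a last-layer neuron almost always has a nonzero outgoing weight, so the correction for zero output weights disappears.

**Theorem 4 (Vector outputs).** *Let the output dimension be $d_{L+1}$, and suppose Assumption 1 holds with $d_{L+1}$ included in $d_{\min}$ and $d_{\max}$. Then Theorems 1 and 3 hold with $\Theta=\mathcal A^{\mathcal S}$. In particular, $|\mathcal F|=(1+o(1))\,q^{\mathcal S}/(d_1!\cdots d_L!)$ if no layer is wide.*

## 5 Implications to generalization and optimization

The union bound over a finite class gives an estimation error of order $\sqrt{\log|\mathcal F|/n}$ for a bounded loss and $n$ samples. Theorem 3 says how much can be gained by counting functions instead of the parameters in $\Theta$. Below the threshold, the gain is $\log_2G+o(1)$ bits, and no further equivalence can increase it. The same limit applies to lossless fixed-length encoding of the function.

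For optimization, Shen (2023) observed that permuted copies of a solution multiply the chance of a favorable initialization by up to $G$. On a grid we can find the full number of copies.

**Theorem 5 (Number of equivalent solutions).** *Let $\theta$ be uniform on $\Theta$. With probability $1-o(1)$, the number of parameters in $\Theta$ equivalent to $\theta$ is $G\cdot2^{E+o(U)}$.*

Thus a uniform initialization hits a typical function $G\cdot2^{E+o(U)}$ times as often as it hits a given parameter vector. This is a statement about multiplicity, and it does not assert that a training algorithm finds the copies.

## 6 Conclusion

For quantized ReLU networks, the factorial discount is asymptotically exact below the widths $d_l^{\,\mathrm c}$ and misses an exponential factor above them. Balanced sign flips account for the difference to first order.

Our results need a growing input dimension, and they compare networks with the same architecture and alphabet. Near and above the threshold we determine the additional discount only on the exponential scale. The critical window, and the greatest depth at which the count remains valid, are left open.

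# Appendix

Vector norms are Euclidean and matrix norms are operator norms. Probabilities refer to a uniform $\theta\in\Theta$ unless stated otherwise.

## A Proof of Theorems

### A.1 Proof of Theorem 1

Put
$$\eta=\lambda^{-2},\qquad r=\lambda^{-20},\qquad s=\lceil\lambda^{46}\rceil,\qquad x_0=(1,\dots,1)/\lceil\sqrt{d_0}\,\rceil .$$
For each $J=\{1,\dots,s-1,i\}$ with $s\le i\le d_0$, the *slice* $J$ consists of the points $x_0+r\xi$, where $\xi$ ranges over the open unit ball of $\mathbb R^J$. We use $\xi$ as the coordinate on a slice. The slices lie in $\mathcal X$, and their affine hull is $\mathbb R^{d_0}$.

Write $z_u$ for the pre-activation of a hidden neuron $u$. Let $\mathcal R$ consist of the *regular* parameters, meaning those that satisfy the following two conditions.

**(R1)** On each slice there are numbers $\kappa_u>0$ and vectors $n_u\in\mathbb R^s$ such that, for all hidden neurons $u,v$,
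$$\kappa_uz_u=\langle n_u,\xi\rangle+e_u(\xi),\qquad |e_u(0)|\le\eta,\qquad \operatorname{Lip}(e_u)\le\eta,\qquad |\langle n_u,n_v\rangle-\mathbf 1_{u=v}|\le\eta .$$

**(R2)** In each of $W^{(2)},\dots,W^{(L)}$, and in the matrix formed by the first $s-1$ columns of $W^{(1)}$, every row has an entry $\pm B$ and no two rows agree up to sign. The matrices $W^{(2)},\dots,W^{(L+1)}$ have no zero column.

Both conditions are permutation invariant.

**Step 1. Almost all parameters are regular.** A union bound shows that (R2) fails with probability at most $e^{-cs}$.

For (R1), fix a slice and put $\gamma=\lambda^{-4}$ and $t=\lambda^{-12}$. Let $v_0$ be the variance of a uniform letter, and set
$$V^{(l)}=\frac{(W^{(l)},b^{(l)})}{\sqrt{v_0}},\qquad \beta_l=\prod_{i=1}^l\sqrt{\frac2{v_0d_i}},\qquad g_l=\beta_l\,(h^{(l)},1).$$
Then $z^{(l)}$ is a positive multiple of $V^{(l)}g_{l-1}$, and $g_l=(\sqrt{2/d_l}\,\sigma(V^{(l)}g_{l-1}),\beta_l)$.

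Let $\mathcal J_l$ be the set of Jacobians, with respect to $x_J$, of the affine pieces of $g_l$ on the slice. Since $m$ hyperplanes cut $\mathbb R^s$ into at most $(m+1)^s$ cells, $|\mathcal J_l|\le e^{2s\lambda}$.

In the layer under consideration, let $P_x$ be the diagonal matrix with entries $\mathbf 1\{z_i^{(l)}(x)>0\}$. Let $A_0$ be the Jacobian of $g_0$, and let $A_l$ be $\sqrt{2/d_l}\,P_{x_0}V^{(l)}A_{l-1}$ with a zero row appended. We show inductively that
$$\big|\|g_l(x_0)\|^2-\|g_0(x_0)\|^2\big|\le3l\gamma,\qquad \|A_l^\top A_l-\mathrm{Id}\|\le3l\gamma,\qquad \max_{M\in\mathcal J_l}\|M-A_l\|\le3l\gamma, \tag{1}$$
and that all coordinates of $g_l(x_0)$ except the last are at most $2\lambda/\sqrt{d_{\min}}$. These statements hold for $l=0$.

Condition on the layers before $l$. Write $m=d_l$, $V=V^{(l)}$ with rows $w_i$, $g=g_{l-1}(x_0)$ and $A=A_{l-1}$. Without its last coordinate, $g$ has norm at least $1/2$. The Berry–Esseen theorem, applied conditionally on the bias, gives
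$$\mathbb P(|w_i\cdot g|\le t)\le C(t+\lambda/\sqrt{d_{\min}})\le C_1t .$$
By symmetry of $w_i$, for any matrix $M$,
$$2\,\mathbb E\big[\mathbf 1_{w_i\cdot g>0}M^\top w_iw_i^\top M\big]=M^\top M-\mathbb E\big[\mathbf 1_{w_i\cdot g=0}M^\top w_iw_i^\top M\big].$$
By Cauchy–Schwarz, the last term has norm at most $C\sqrt t\,\|M\|^2=o(\gamma)\|M\|^2$.

Let $\mathcal M=\{g,A\}\cup\mathcal J_{l-1}\cup(\mathcal J_{l-1}-A)$, a set of at most $e^{3s\lambda}$ matrices. Except with probability $e^{-c\lambda^2}$, the following hold for all $M\in\mathcal M$.

- (a) $|w_i\cdot g|\le\lambda$ for every $i$, and $|w_i\cdot g|\le t$ for at most $2C_1tm$ indices.
- (b) $\|VM\|^2\le2m\|M\|^2$ and $\big\|\frac2m(P_{x_0}VM)^\top(P_{x_0}VM)-M^\top M\big\|\le\gamma\|M\|^2$.
- (c) Any $m'=\lceil3C_1tm\rceil$ rows of $VM$ form a matrix of squared norm at most $\gamma^2m\|M\|^2/8$.
- (d) $\|M^\top w_i\|^2\le Cs\lambda\|M\|^2$ for every $i$.

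Indeed, (a) follows from the Hoeffding and Chernoff bounds. For (b), apply Lemma 1 with $n=m$ and $\rho=\gamma/4$, noting that $\gamma^2m\ge\lambda^{52}$ while $s\lambda=O(\lambda^{47})$. For (c), use $n=m'$ and $\rho=\lambda$. There are $e^{O(m'\log\lambda)}$ sets of rows, $m'\lambda\ge c\lambda^{49}$, and $m'(1+\lambda)=o(\gamma^2m)$. For (d), use $n=1$ and let $\rho$ be a large multiple of $s\lambda$.

Statements (a) and (b) give the coordinate bound and the first two bounds in (1). For $x$ in the slice, integrating along the segment from $x_0$ gives
$$\|V(g_{l-1}(x)-g)\|^2\le8r^2m .$$
So at most $8r^2m/t^2\le C_1tm$ coordinates change by more than $t$. By (a), $P_x$ and $P_{x_0}$ differ in at most $m'$ entries.

Apart from its zero row, an element of $\mathcal J_l$ equals $\sqrt{2/m}\,P_xVM$ for some $x$ and some $M\in\mathcal J_{l-1}$. By (b), (c) and $\|M\|\le2$, its distance from $A_l$ is at most
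$$\sqrt{2/m}\,\big(\|P_{x_0}V(M-A)\|+\|(P_x-P_{x_0})VM\|\big)\le(1+\gamma)\,3(l-1)\gamma+\gamma\le3l\gamma .$$
This completes the induction.

For $u$ in layer $l$, define $\kappa_u$ and $n_u$ by
$$\kappa_uz_u=\frac{w_u\cdot g_{l-1}}{r\sqrt s},\qquad n_u=\frac{A^\top w_u}{\sqrt s}.$$
Then $|e_u(0)|\le\lambda/(r\sqrt s)\le\eta$. The gradients of $e_u$ are $(M-A)^\top w_u/\sqrt s$ with $M\in\mathcal J_{l-1}$. By (d), they have norm at most $CL\gamma\sqrt\lambda\le\eta$.

By (1) and the Hanson–Wright inequality, $\big|\|n_u\|^2-1\big|\le\eta$ except with probability $2e^{-c\gamma^2s}$. If $v\ne u$ lies in the same or an earlier layer, then $w_u$ is independent of $(A,n_v)$. Hoeffding's inequality gives $|\langle n_u,n_v\rangle|\le\eta$ except with probability $2e^{-c\eta^2s}$. There are only $e^{O(\lambda)}$ choices of slice, layer and pair of neurons, so $\mathbb P(\theta\notin\mathcal R)\le e^{-c\lambda^2}$.

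The rest of the proof is deterministic, and it uses equality of functions only on the slices.

**Step 2. The geometry of a regular network.** Fix $\theta\in\mathcal R$ and a slice. The *wall* of $u$ is $H_u=\{z_u=0\}$. For a set $I$ of hidden neurons, an *$I$-point* is a point that lies on the walls of $I$ and on no others.

Suppose $|I|\le L+4$. Let $\Pi$ be the orthogonal projection onto $\{n_u:u\in I\}^\perp$, and define
$$\Psi_I(\xi)=\big((\kappa_uz_u)_{u\in I},\ \Pi\xi\big).$$
We have $(L+4)\eta=o(1)$. By (R1), $\Psi_I$ is therefore a linear map with singular values $1+o(1)$, plus a map whose Lipschitz constant and value at $0$ are $o(1)$. By the contraction principle, $\Psi_I$ is a bi-Lipschitz map onto an open set containing $0$.

Thus $\bigcap_{u\in I}H_u$ is a bi-Lipschitz image of a nonempty open subset of $\mathbb R^{s-|I|}$. Comparing Hausdorff dimensions for $I$ and $I\cup\{v\}$, we obtain:

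**(G1)** *If $|I|\le L+3$, then $I$-points exist and are dense in $\bigcap_{u\in I}H_u$. Every sign pattern in $\{-,0,+\}^I$ occurs arbitrarily near each $I$-point.*

Let $\mathcal V_l$ be the span of the affine functions and the functions $|z_k|$ with $k$ in a layer before $l$. Since $\sigma(t)=(|t|+t)/2$, every pre-activation $z_u$ of layer $l$ lies in $\mathcal V_l$. For $j$ in hidden layer $l-1$, its coefficient on $|z_j|$ is $W^{(l)}_{uj}/2$.

**(G2)** *Let $\phi$ be an affine function plus $\sum_j\alpha_j|z_j|$, with $\alpha_j=0$ in all layers after that of a neuron $k$. If $\phi$ is affine near a point of $H_k$, then $\alpha_k=0$.*

To see this, move to a nearby $\{k\}$-point. There $z_k$ is affine and nonconstant, and all the other terms are affine. It follows from (G2) that the coefficients $\alpha_j$ are determined by $\phi$ on the slice.

Let $c_u(\xi)$ be the sum of the products of the weights along all paths from $u$ to the output whose later hidden neurons are active at $\xi$. Call $I$ *admissible for $u$* if $u\in I$, $|I|\le4$, and the other members of $I$ lie in layers before that of $u$.

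**(G3)** *If $I$ is admissible for $u$, some $I$-point has $c_u\ne0$.* We call such a point *visible*.

By (R2), there is a path from $u$ to the output with nonzero weights. Let $v_1,\dots,v_p$ be its hidden neurons after $u$, so $p\le L-1$. Take an $(I\cup\{v_1,\dots,v_p\})$-point. By (G1), nearby $I$-points realize all $2^p$ activation patterns of $v_1,\dots,v_p$, while all other activations stay fixed. On these points $c_u$ is a multilinear polynomial in $p$ bits. Its top coefficient is the product of the weights of the chosen path, so it is not identically zero. This proves (G3).

**Step 3. Matching the neurons of two networks.** Let $\theta,\theta'\in\mathcal R$ compute the same function $f$ on the slices. Primes denote objects of $\theta'$. On a fixed slice, call $u$ and $u'$ *partners with sign* $\tau\in\{\pm1\}$ if
$$\|n'_{u'}-\tau n_u\|<1/2 .$$
By near-orthogonality, a neuron has at most one partner and one sign.

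Let $I$ be admissible for $u$, and let $\xi^*$ be a visible $I$-point. Around any $\{u\}$-point close to $\xi^*$, the function $z_u$ is affine, and $f$ equals $c_u(\xi^*)\sigma(z_u)$ plus an affine function. So $f$ is nondifferentiable on a piece of the hyperplane $\{z_u=0\}$, and the walls of $\theta'$ must cover this piece.

Each wall $H'_{v'}$ lies in finitely many hyperplanes whose normals are within $\eta$ of $n'_{v'}$. Unless $v'$ is a partner of $u$, it meets the piece in dimension at most $s-2$. Hence $u$ has a partner $u'$, and the closed set $H'_{u'}$ contains the piece. By symmetry, partnership is a bijection. Since $\{u\}$-points are dense in $H_u$, the function $z'_{u'}$ vanishes on $H_u$ near $\xi^*$.

We claim that if $u$ lies in layer $l$ and $z'_{u'}\in\mathcal V_l$, then
$$z'_{u'}=\mu z_u\quad\text{near }\xi^*,\qquad\text{for some }\mu\ne0\text{ of sign }\tau. \tag{2}$$
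Near $\xi^*$, fix the weak signs of $z_v$ for $v\in I\setminus\{u\}$. On the resulting region, $\Psi_I$ and all members of $\mathcal V_l$ are affine. So in the coordinates $y=\Psi_I(\xi)$, the function $z'_{u'}$ is affine on each orthant of the variables $(y_v)_{v\in I\setminus\{u\}}$. It vanishes when $y_u=0$, so on each orthant it is a multiple of $y_u$. All the orthants contain the line through $\Psi_I(\xi^*)$ in the $y_u$ direction, so the multiples agree. Comparing gradients shows that $\mu$ is nonzero and has sign $\tau$.

**Step 4. Partners have equal pre-activations up to sign.** We prove the following by induction on $l$. Partnership preserves layer $l$; in that layer, partners and signs do not depend on the slice; and $z'_{u'}=\tau z_u$ on all of $\mathbb R^{d_0}$. By the induction hypothesis, the layer-$l$ pre-activations of both networks lie in $\mathcal V_l$.

Fix a slice, and let $u'$ lie in layer $l$. Its partner $u$ lies in a layer $l^*\ge l$, because the earlier layers are already matched. Suppose $l^*>l$. Choose $j$ in layer $l^*-1$ with $W^{(l^*)}_{uj}\ne0$, and take a visible $\{u,j\}$-point. No wall from a layer before $l$ passes through it, so $z'_{u'}$ is affine nearby. Since $\mathcal V_l\subseteq\mathcal V_{l^*}$, (2) shows that $z_u$ is affine nearby too. This contradicts (G2) for $j$. Hence $l^*=l$.

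Next we show that $\phi=z'_{u'}-\tau z_u$ is affine on $\mathbb R^{d_0}$ and vanishes on the slice. If $l=1$, apply (2) with $I=\{u\}$. By (R2), the first $s-1$ weights of both neurons have maximum modulus $B$, so $\mu=\tau$.

If $l\ge2$, choose $j_1,j_2$ in layer $l-1$ with
$$|W^{(l)}_{uj_1}|=|W'^{(l)}_{u'j_2'}|=B .$$
If some coefficient $\alpha_k$ of $\phi$ is nonzero, choose such a $k$ in the latest possible layer; otherwise put $k=j_1$. Apply (2) with $I=\{u,j_1,j_2,k\}$. Applying (G2) to $z'_{u'}-\mu z_u$ gives
$$W'^{(l)}_{u'j'}=\mu W^{(l)}_{uj}\qquad(j=j_1,j_2).$$
The first equation gives $|\mu|\le1$ and the second gives $|\mu|\ge1$. So $\mu=\tau$, and $\phi$ vanishes near $\xi^*$. Now (G2) gives $\alpha_k=0$. Therefore $\phi$ is affine, and it vanishes on the slice.

In particular, row $u'$ equals $\tau$ times row $u$ in the matrices named in (R2), once their columns are matched. By (R2), this determines $(u',\tau)$ independently of the slice. So the affine function $\phi$ vanishes on every slice, and it is zero.

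**Step 5. The parameters.** Permute $\theta'$ so that $z'^{(l)}=T_lz^{(l)}$ for $l\le L$, with diagonal sign matrices $T_l$. With $T_{L+1}=1$, the same identity holds on the slices for $l=L+1$. Comparing coefficients gives $W'^{(l)}=T_lW^{(l)}$ for all $l$, and $b'^{(1)}=T_1b^{(1)}$.

Let $I_l$ be the set of neurons with sign $-1$ in layer $l$. Then $h'_i=h_i-z_i$ for $i\in I_l$, and $h_i'=h_i$ otherwise. Hence, on the slices,
$$\sum_{i\in I_l}W^{(l+1)}_{\cdot i}\big(W^{(l)}_{i\cdot}h^{(l-1)}+b^{(l)}_i\big)=T_{l+1}b'^{(l+1)}-b^{(l+1)} .$$
The coordinates of $h^{(l-1)}$ and the constant $1$ are linearly independent on the union of the slices. This follows from (G2) for $l\ge2$, and from the affine hull for $l=1$. So $I_l$ is balanced, and the biases are those produced by flipping $I_1,\dots,I_L$ in turn. ∎

### A.2 Proof of Theorems 2 and 3

Theorem 2 is the case $L=1$ of Theorem 3.

**Step 1. Normal forms.** Choose one vector from each pair $\pm w$ in $\mathcal A^{d_{l-1}+1}$. Every row of $(W^{(l)},b^{(l)})$ is a sign times a chosen vector, which we call its *unsigned row*.

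For $l=1,\dots,L$ in turn, permute layer $l$ so that its unsigned rows are sorted. On reaching layer $L$, first replace the row of each neuron with output weight zero by a fixed row, and then sort the pairs (unsigned row, output weight). The function does not change.

Call the sorted lists, together with the output bias, a *skeleton*. A skeleton with one sign for each hidden neuron is a *normal form*.

An entry of the $l$th list takes at most $R_l=\lceil q^{d_{l-1}+1}/2\rceil$ values for $l<L$. For $l=L$, it takes at most $R_L=|\mathcal A\setminus\{0\}|\lceil q^{d_{L-1}+1}/2\rceil+1$ values. Since $\sum_ld_l^2q^{-d_{l-1}}=o(1)$, the number of skeletons is at most
$$q\prod_{l=1}^L\frac{(R_l+d_l)^{d_l}}{d_l!}=(1+o(1))\,N\,2^{-(d_1+\dots+d_L)}. \tag{3}$$
So there are at most $(1+o(1))N$ normal forms.

**Step 2. Upper bound.** Fix a skeleton. For neuron $i$ of layer $l$, let $\hat w_i$ be its unsigned row, $\hat a_i$ its outgoing column in the skeleton, and $\tau_i$ its sign. With $\bar h=(h^{(l-1)},1)$, its contribution to the next layer, before that layer's signs are applied, is
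$$\tfrac12\hat a_i\big(|\hat w_i\cdot\bar h|+\tau_i\,\hat w_i\cdot\bar h\big).$$
The signs of layer $l$ therefore affect the function only through $\sum_i\tau_i\hat a_i\hat w_i^\top$.

This matrix has $D'=d_{l+1}(d_{l-1}+1)=(1+o(1))D_l$ entries. In a wide layer $d_l/D'\to\infty$. By Lemma 4, the binary logarithm of the number of its possible values is then at most
$$\tfrac12D'\log_2D'+D'\log_2(eB^2d_l/D')=d_l^{\,\mathrm c}+o(d_l).$$
In every layer the number of values is also at most $2^{d_l}$. With (3), this gives
$$|\mathcal F|\le(1+o(1))\,N\prod_{l\text{ wide}}\min\big\{1,\ 2^{d_l^{\,\mathrm c}-d_l+o(d_l)}\big\}.$$
This proves part 2 and the upper bounds in parts 1 and 3.

**Step 3. Lower bound.** Let $Z_l$ be the number of balanced sets in layer $l$. If layer $l$ is not wide, Lemma 3 gives $\mathbb P(Z_l>1)\le2/D_l$. If it is wide, then with probability at least $1-1/d_l$,
$$\log_2Z_l\le(d_l-d_l^{\,\mathrm c})_++o(d_l).$$
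For $d_l\le D_l\log^2D_l$, this follows from Lemma 3 and Markov's inequality. For larger $d_l$, it follows from $Z_l\le2^{d_l}$ and $d_l^{\,\mathrm c}=o(d_l)$.

Since $L/d_{\min}\to0$, there is a permutation-invariant set $\mathcal R_0\subseteq\mathcal R$ of size $(1-o(1))|\Theta|$ on which
$$\prod_lZ_l\le2^{E+o(U)}. \tag{4}$$
The right side is $1$ when no layer is wide. By Theorem 1, each $\theta\in\mathcal R_0$ is equivalent to at most $G\prod_lZ_l$ regular parameters. So $\mathcal R_0$ gives at least $(1-o(1))N2^{-E-o(U)}$ functions, as required.

**Step 4. Competitors that are not regular.** Suppose no layer is wide. By (R2), each regular permutation orbit has $G$ elements. There are thus $(1-o(1))N$ regular orbits, and each contains a normal form. By Step 1, only $o(N)$ normal forms are not regular.

Every parameter in $\mathcal A^{\mathcal S}\setminus\mathcal R$ is equivalent to one of these $o(N)$ normal forms. By Theorem 1 and (4), a member of $\mathcal R_0$ is equivalent to no regular parameter outside its own orbit. In particular, distinct orbits in $\mathcal R_0$ compute distinct functions. So at most $o(N)$ of them share their function with a parameter outside $\mathcal R$. Removing these orbits proves the last assertion of part 1. ∎

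### A.3 Proof of Corollary 1

The lower bound in A.2 counts only functions of regular parameters. It suffices to show that two distinct such functions $f,f'$ are more than $2e^{-\lambda^{48}}$ apart.

By A.1, they differ on some slice $J$. So they differ on the cube of points of $\mathcal X$ that agree with $x_0$ outside $J$. This cube is a finite union of polytopes on which both functions are affine. After multiplication by $\lceil\sqrt{d_0}\rceil$, the defining inequalities and the affine pieces have integer coefficients of size $e^{O(\lambda)}$.

The maximum of $|f-f'|$ on the cube is attained at a vertex of one of these polytopes. By Cramer's rule, that vertex has a common denominator at most $e^{O(s\lambda)}$. The maximum is therefore at least $e^{-O(\lambda^{47})}$. ∎

### A.4 Proof of Theorem 4

Four changes are needed.

- The columns of $W^{(L+1)}$ are now nonzero by the union bound used for (R2).
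- In (G3) and Step 3 of A.1, use an output coordinate reached by the chosen path.
- In the normal forms, sort layer $L$ by its unsigned rows alone, replace no rows, and include the whole output layer in the skeleton. Then (3) holds with $N=q^{\mathcal S}/G$.
- In Lemma 3, treat layer $L$ as an inner layer.

The rest of the proofs is unchanged. ∎

### A.5 Proof of Theorem 5

If $U=0$, this follows from part 1 of Theorem 3. Suppose $U>0$, so that $U\ge d_{\min}$.

The equivalence classes in $\Theta$ in which fewer than half the members are regular have total size at most $2|\Theta\setminus\mathcal R|$. By Theorem 1 and (4), the class of $\theta$ thus has at most $2G\cdot2^{E+o(U)}$ members with probability $1-o(1)$.

The classes with fewer than $|\Theta|/(U|\mathcal F|)$ members have total size at most $|\Theta|/U$. By part 3 of Theorem 3, $|\Theta|/(U|\mathcal F|)=G\cdot2^{E+o(U)}$. ∎

## B Supporting Lemmas

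The first lemma is the standard covariance estimate; see Vershynin (2018, Section 4.6).

**Lemma 1.** *Let $w$ have independent symmetric entries of variance one, bounded by a constant. Let $M$ have at most $s$ columns, and let $\Omega$ be an event determined by $w$. If $X_1,\dots,X_n$ are independent copies of $\mathbf 1_\Omega M^\top w$, then for all $\rho>0$,*
$$\mathbb P\Big(\Big\|\frac1n\sum_iX_iX_i^\top-\mathbb EX_1X_1^\top\Big\|>\rho\|M\|^2\Big)\le2\cdot9^se^{-cn\min\{\rho,\rho^2\}}.$$

*Proof.* For a unit vector $y$, the variable $\langle X_i,y\rangle^2$ has subexponential norm at most $C\|M\|^2$. Apply Bernstein's inequality on a $1/4$-net of the unit sphere. ∎

The next proof applies Hölder's inequality to blocks of a Fourier integral, as in Halász (1977) and Ferber et al. (2022). Doing so once for each matrix reduces the problem to a scalar one without losing the constant $1/2$.

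**Lemma 2.** *Let $a\le b$ be positive even integers, $m\ge ab$, and $\nu=\lfloor m/(ab)\rfloor$. Let $M\in\mathcal A^{m\times a}$ and $M'\in\mathcal A^{m\times b}$ be independent and uniform. Then $\mathbb P(M^\top M'=0)\le\pi^{ab}$, where, as $a\to\infty$,*
$$\pi\le(C/\sqrt a)^\nu+\mathbf 1_{\nu\ge2}\,(ab)^{-1/2+o(1)} .$$

*Proof.* Let $\omega_i$ be independent uniform letters, and let $\chi$ be their characteristic function on $\mathbb R/\mathbb Z$. It is real. Let $y_i$ be i.i.d. integer vectors, independent of the letters. Let $n$ be even, with $np\le m$. We claim that
$$\mathbb E_y\Big[\mathbb P_\omega\Big(\sum_{i\le m}\omega_iy_i=0\Big)^n\Big]\le\mathbb P\Big(\sum_{i\le p}S_iy_i=0\Big)^n, \tag{5}$$
where the $S_i$ are independent sums of $n$ letters.

Choose $n$ disjoint blocks of $p$ indices. For a block $K$, put $\Phi_K(t)=\prod_{i\in K}\chi(y_i\cdot t)$. Fourier inversion on the torus and Hölder's inequality give
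$$\mathbb P_\omega\Big(\sum_{i\le m}\omega_iy_i=0\Big)^n\le\Big(\int\prod_K|\Phi_K|\Big)^n\le\prod_K\int\Phi_K^n .$$
The factors on the right are independent, and each has expectation $\mathbb P(\sum_{i\le p}S_iy_i=0)$. This proves (5).

Let $X_i$ and $Y_i$ be independent sums of $b$ and of $a$ letters, respectively. Apply (5) to the rows of $M$, with $n=b$ and $p=a\nu$. Then apply it to the scalars $X_1,\dots,X_{a\nu}$, with $n=a$ and $p=\nu$. We obtain
$$\mathbb P(M^\top M'=0)\le\Big(\mathbb E_X\Big[\mathbb P_\omega\Big(\sum_{i\le a\nu}\omega_iX_i=0\Big)^a\Big]\Big)^b\le\pi^{ab},\qquad \pi:=\mathbb P\Big(\sum_{i\le\nu}X_iY_i=0\Big).$$

Since $\pm B\in\mathcal A$, we have $|\chi(t)|\le\exp(-c\operatorname{dist}(2Bt,\mathbb Z)^2)$. By Fourier inversion modulo $h$, a sum of $n$ letters lies in a given residue class with probability at most $C(h^{-1}+n^{-1/2})$. In particular, it takes any given value with probability at most $C/\sqrt n$. This settles $\nu=1$.

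Let $\nu\ge2$. The event that all $Y_i$ vanish contributes at most $(C/\sqrt a)^\nu$ to $\pi$. The event that $Y_1Y_2=0$ but some $Y_i\ne0$ contributes at most $C/\sqrt{ab}$.

If $Y_1Y_2\ne0$, condition on everything except $X_1$ and $X_2$. The equation confines $X_1$ to one class modulo $h=|Y_2|/\gcd(Y_1,Y_2)$, and then determines $X_2$. Its conditional probability is at most $C(h^{-1}+b^{-1/2})b^{-1/2}$. For $0<|y|\le Ba$, the divisor bound gives
$$\mathbb E[h^{-1}\mid Y_2=y]\le\frac1{|y|}\sum_{j\mid y}j\,\mathbb P(j\text{ divides }Y_1)\le a^{o(1)}\big(|y|^{-1}+a^{-1/2}\big).$$
Averaging over $Y_2\neq0$ gives $a^{-1/2+o(1)}$, which completes the proof. ∎

**Lemma 3.** *Let $k=d_l$ and $D=D_l$. If $k\le D\log^2D$, then*
$$\mathbb EZ_l\le1+D^{-1}+2^kD^{-(1/2-o(1))D}.$$

*Proof.* Let $p_m$ be the probability that a given set of $m$ neurons is balanced, so that $\mathbb EZ_l=1+\sum_{m\ge1}\binom kmp_m$. Put $m_0=D/\log^2D$.

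*The last layer.* Condition on the output weights, which are nonzero and bounded by $B$. The $D$ entries of the sum in Definition 1 are independent, and Berry–Esseen gives $p_m\le\min\{1/2,C/\sqrt m\}^D$. The terms with $m\le m_0$ sum to at most $(k+1)^{m_0}2^{-D}\le D^{-1}$. The others sum to at most $2^k(C\log D/\sqrt D)^D$.

*An inner layer.* Let $a\le b$ be the two neighboring widths. Then $p_m=\mathbb P(M^\top M'=0)$ for independent uniform matrices of sizes $m\times a$ and $m\times b$. Assumption 1 gives $a\ge(\frac12\log D)^{60}$.

Suppose first that $m\le m_0$. Put $j=\lceil4m\log_2D/b\rceil$, so that $j-1\le\min\{a,m\}/2$. A uniform vector over $\mathcal A$ lies in a given subspace of codimension $i$ with probability at most $2^{-i}$. If $M$ has rank less than $j$, some $j-1$ of its rows span the others. This has probability at most $2^{m-am/4}\le D^{-4m}$. Given $M$ of rank at least $j$, we have $M^\top M'=0$ with probability at most $2^{-jb}\le D^{-4m}$. Since $k\le D^2$, these terms sum to at most $3D^{-2}$.

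Now suppose $m>m_0$. Let $b'$ be the largest even integer at most $b$, and let $a'$ be the largest even integer at most $\min\{a,m/b'\}$. Then $a'\ge a/\log^2D-2$. Discard the other columns and apply Lemma 2 with $a'$ and $b'$. We have $\nu a'b'\ge m/2$, and $\nu\ge2$ is possible only when $a'\ge a-1$. Therefore
$$p_m\le(C/\sqrt{a'})^{m/2}+D^{-(1/2-o(1))D}.$$
Since $\binom km\le(e\log^4D)^m$, the first terms contribute at most $\sum_{m>m_0}2^{-m}\le D^{-2}$. The second terms contribute at most $2^kD^{-(1/2-o(1))D}$. ∎

**Lemma 4.** *Let $k\ge D$, and let $y_1,\dots,y_k\in\mathbb Z^D$ have entries of modulus at most $K$, where $K\geq1$. Then the sums $\sum_i\pm y_i$ take at most $(ek/D)^D(K\sqrt D)^D$ values.*

*Proof.* The values of the signed sums correspond bijectively to the values of the subset sums, which are integer points of the zonotope $\sum_i[0,y_i]$. By Stanley (1991, Theorem 2.2), this zonotope has $\sum_Ih(I)$ integer points. Here $I$ ranges over the index sets of linearly independent subfamilies, $h(I)$ is the greatest common divisor of the $|I|\times|I|$ minors of $(y_i)_{i\in I}$, and $h(\emptyset)=1$. There are at most $(ek/D)^D$ such sets, and Hadamard's inequality gives $h(I)\le(K\sqrt D)^D$. ∎
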